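# Aligning symmetric submodular functions with the axes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex body associated with a monotone submodular function is axis-aligned, while the base polytope of a symmetric one is not. We ask whether a better choice of linear features removes this difference. It does not: for a hypergraph cut function on $n$ elements, every choice loses a factor $\Omega(n^{1/3})$. This is tight up to logarithmic factors. Every symmetric submodular function becomes monotone on the edges of a random spanning tree, with an expected loss of $\tilde O(n^{1/3})$.

## 1 Introduction

Goemans et al. [4] study a monotone submodular function by reflecting its polymatroid into every orthant. The resulting body is *unconditional*: it is invariant under sign changes of the coordinates. Balcan, Harvey and Iwata [1] extend the method to symmetric submodular functions, whose base polytopes are only centrally symmetric. The John ellipsoid may then be tilted. This is why their approximation needs quadratic features, and they identify it as the obstacle to carrying over the value-query algorithm of [4].

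Whether a body is tilted depends on the axes. The base polytope of the cut function of a path becomes a box if we use one coordinate per edge. The symmetric functions built from monotone ones in [1, Claim 5] are monotone functions of the edges cut in a star. Räcke's trees [10] turn any graph cut function into a weighted $\ell_1$ norm, with loss $O(\log n)$. These examples suggest a question:

*Is every symmetric submodular function approximately a monotone one, written in the wrong coordinates?*

We show that the answer is no, and that the worst-case loss is $\tilde\Theta(n^{1/3})$. For the upper bound we construct a random spanning tree $T$ on the ground set, and a monotone submodular function $g_T$ on its edges, such that

$$f(S)\le g_T(\delta_T(S))\quad\text{always},\qquad \mathbb E\,g_T(\delta_T(S))\le \tilde O(n^{1/3})\,f(S)\qquad\forall S .$$

Here $\delta_T(S)$ is the set of tree edges leaving $S$. The lower bound applies to all linear features with a linear decoder, and to all unconditional norms on those features. In particular, some symmetric base polytopes are at Banach–Mazur distance $\Omega(n^{1/3})$ from every unconditional body.

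**Related Work.** The best previous upper bound we know is $\sqrt n$, obtained from the principal axes of the ellipsoid in [1]. For general centrally symmetric bodies that order is optimal [3], so any improvement must use submodularity. With additive edge costs, a Gomory–Hu tree gives a factor $n-1$, and graph cut functions cannot beat $n/4$ [2]. Submodular costs on cut edges are studied by Jegelka and Bilmes [7].

Our quantity is the local unconditional structure constant of Gordon and Lewis [5]. The lower bound adapts the method of two-dimensional blocks of Johnson, Lindenstrauss and Schechtman [8], as developed by Ketonen, Borzyszkowski, and Komorowski and Tomczak-Jaegermann (see [9]). Its instance resembles the obstructions to node-capacitated oblivious routing [6]. The upper bound borrows the minimax passage to a metric from [10], and Lemma 1 localizes Razborov's bound on submodular complexity measures [11].

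## 2 Preliminaries

Let $V=[n]$ with $n\ge2$. All set functions vanish on $\emptyset$. Throughout, $f$ is symmetric and submodular, with base polytope $B_f$. We assume $f(S)>0$ for $S\ne\emptyset,V$. (Otherwise $f$ is a direct sum of such functions, and their trees can be joined by edges of cost zero.) Let $\mathcal X$ be $\mathbb R^V$ modulo constant vectors. We use the following notions; the facts stated follow from the greedy algorithm [12, Ch. 44].

- The *norm of $f$* on $\mathcal X$ is $\|x\|_f=\max_{y\in B_f}y^{\mathsf T}x=\int_{\mathbb R} f(\{v:x_v>t\})\,dt$. Its value at $\chi(S)$ is $f(S)$.
- A seminorm on $\mathbb R^m$ is *unconditional* if it is invariant under sign changes of the coordinates.
- A monotone submodular $g$ defines the unconditional seminorm $|z|_g=\int_0^\infty g(\{e:|z_e|>t\})\,dt$. Also, every set $W$ supports a vector $y\ge0$ with $y(W)=g(W)$ and $y(X)\le g(X)$ for all $X$.
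- A spanning tree $T$ on $V$ defines an isomorphism $\nabla_T:\mathcal X\to\mathbb R^{E(T)}$, which lists the differences along its edges.

An *alignment of $f$ with factor $\alpha$* consists of linear maps $A:\mathcal X\to\mathbb R^m$ and $A':\mathbb R^m\to\mathcal X$ with $A'A=\mathrm{id}$, and an unconditional seminorm $N$, such that

$$\|A'z\|_f\le N(z)\quad\forall z,\qquad\qquad N(Ax)\le\alpha\|x\|_f\quad\forall x .$$

It follows that $\|x\|_f\le N(Ax)\le\alpha\|x\|_f$. For $m=n-1$, this says that $B_f$ is within a factor $\alpha$ of a linear image of an unconditional body. For larger $m$, the decoder $A'$ excludes the trivial solution with one feature per vertex of $B_f$.

We write $a\lesssim b$ if $a\le O(\log^{O(1)}n)\,b$, with absolute constants. Let $\ell=\lceil\log_2n\rceil$, and let $K$ be the power of two with $n\le K^3<8n$.

## 3 Structural results

By minimax, it will suffice to find one good tree for a given weighting of the sets $S$. In this section we use the weighting to bound $f$ by a sum of monotone functions, each rooted at its own hub. The next section combines all the hubs into one tree.

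The first step is an analogue of deleting the edges between the parts of a partition.

**Lemma 1.** Let $h$ be symmetric and submodular on $C\subseteq V$. Let $C_1,\dots,C_m$ be the partition of $C$ generated by sets $R_1,\dots,R_s$, and put $b=\sum_ih(R_i)$. There are symmetric submodular functions $h_j$ on $C_j$, and a vector $\pi\in\mathbb R_+^C$ with $\pi(C)\le4\ell b$, such that

$$0\le h(X)-\sum_jh_j(X\cap C_j)\le2\ell\,h(U)+\pi(U)\qquad\forall X\subseteq U\subseteq C .$$

*Proof.* Bars denote complements in $C$. Let $q\le h$ be submodular with $q(\emptyset)=q(C)=0$. For $R\subseteq C$, define

$$q^R(X)=q(X\cap R)+q(X\cup R)-q(R).$$

Then $q^R\le q$, and $q^R$ has the same properties as $q$. For $X\subseteq U$ and $Y=U\setminus R$, submodularity gives

$$q(X\cup R)-q(R)\ge q((X\setminus R)\cup\bar Y)-q(\bar Y)\ge q(X\setminus R)-q(Y)-q(\bar Y).$$

Since $q(X)\le q(X\cap R)+q(X\setminus R)$, we obtain

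$$0\le q(X)-q^R(X)\le2h(U\setminus R).\tag{1}$$

Apply this operation to $h$ along any sequence of sets that generates the partition. By induction, the result is

$$q(X)=\sum_jq_j(X\cap C_j),\qquad q_j(X)=h(P_j\cup X)-h(P_j),$$

where $P_j$ is the union of the parts preceding $C_j$ in the lexicographic order given by the sequence. If $D$ is a union of parts, then $q(D)+q(\bar D)=0$. Using the sequence $R_1,\dots,R_s$ and (1) with $U=C$, we conclude that $h(D)\le2b$.

Now number the parts in binary, and let $D_i$ be the union of those whose $i$th digit is $0$. Let $q$ come from the sequence $D_1,\dots,D_\ell$. By symmetry of $h$, the sequence $\bar D_1,\dots,\bar D_\ell$ produces $X\mapsto q(\bar X)$. Set

$$h_j(X)=\tfrac12\big(q_j(X)+q_j(C_j\setminus X)-q_j(C_j)\big).$$

These functions are symmetric and submodular, and $\sum_jh_j(X\cap C_j)=\frac12(q(X)+q(\bar X))$. By (1), the difference in the lemma lies between $0$ and $\sum_Dh(U\setminus D)$, where $D$ ranges over the $2\ell$ sets $D_i,\bar D_i$.

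For each such $D$, the function $X\mapsto\min\{h(Y):X\subseteq Y\subseteq D\}$ is monotone and submodular. So $D$ supports a vector $y_D\ge0$ with $y_D(D)=h(D)$ and $y_D\le h$ on subsets of $D$. Symmetry and submodularity give

$$h(U\setminus D)\le h(U)+h(D)-h(D\setminus U)\le h(U)+y_D(U).$$

Take $\pi=\sum_Dy_D$. ■

Let $\mu\ge0$ be a measure on the nonempty proper subsets of $V$, and write $\langle h\rangle=\sum_S\mu(S)h(S)$. For $u\neq v$, fix a set $S_{uv}$ minimizing $f$ among the sets that separate $u$ from $v$. Call $\mu$ *regular* if

$$\langle f\rangle\le2\qquad\text{and}\qquad\mu(S_{uv})\ge\frac1{n^2f(S_{uv})}\quad\forall u\ne v .$$

Fix a regular $\mu$, and let $d(u,v)$ be the measure of the sets separating $u$ from $v$. This is a metric, and

$$S\text{ separates }u\text{ from }v\quad\Longrightarrow\quad f(S)\ge\frac1{n^2d(u,v)}.\tag{2}$$

Below, $c$ and $\gamma$ range over all integer powers of two.

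**Lemma 2.** There are families $\mathcal R_c$ of sets, finitely many of them nonempty, with $\sum_c\sum_{R\in\mathcal R_c}f(R)/c\lesssim1$ and the following property. Every cell of the partition $\mathcal P_c$ generated by $\bigcup_{c'<c}\mathcal R_{c'}$ has diameter at most $1/c$.

*Proof.* Put each $S$ with $c/n^2\le f(S)\le8c$ into $\mathcal R_c$ independently, with probability $\min\{1,16c\mu(S)\ln n\}$. Each set is eligible for $O(\log n)$ values of $c$, so the sum has expectation $O(\log^2n)$.

Given $u\ne v$, choose $c$ with $1/(2c)<d(u,v)\le1/c$. The sets with $f(S)>8c$ have measure at most $1/(4c)$. By (2), the eligible sets separating $u$ from $v$ therefore have measure at least $1/(4c)$. So $\mathcal R_c$ fails to separate this pair with probability at most $n^{-4}$. A union bound and Markov's inequality finish the proof. ■

A *node* is a cell $C\in\mathcal P_c$ that is split by $\mathcal P_{2c}$, and its *level* is $c(C)=c$. There are fewer than $n$ nodes. Choose an arbitrary *hub* $r_C\in C$, and let $S_C$ be the set of $v\in C$ that $S$ separates from $r_C$.

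The *atoms* of $C$ are the cells of $\mathcal P_{K^3c}$ inside it. Let $a_C(Z)$ count the atoms of $C$ that meet a set $Z$. Then

$$\sum_C(a_C(Z)-1)_+\le3|Z|\log_2K.\tag{3}$$

Indeed, if $p(c)$ cells of $\mathcal P_c$ meet $Z$, then level $c$ contributes at most $p(K^3c)-p(c)$, and these terms telescope. In particular, $\sum_Ca_C(V)\lesssim n$.

**Lemma 3.** Each node $C$ carries a monotone submodular function $g_C:2^C\to\mathbb R_+$, whose value on a set depends only on which atoms it meets, with the following properties. For $w_C=g_C(C)$ and $F(S)=\sum_Cg_C(S_C)$,

$$f\le F,\qquad\langle F\rangle\lesssim1,\qquad\sum_C\frac{w_C}{c(C)}\lesssim1 .$$

*Proof.* Start with $f_V=f$. At a node $C$ of level $c$, apply Lemma 1 to $f_C$ and the sets $R\cap C$, $R\in\mathcal R_c$. This yields a vector $\pi_C$ and functions $f_{C'}$ on the parts $C'$ of $C$. By induction,

$$\sum_{C\in\mathcal P_c}f_C(S\cap C)\le f(S)\qquad\forall c,\ \forall S.\tag{4}$$

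Define

$$g_C(X)=\min\{2\ell f_C(U)+\pi_C(U):\ U\supseteq X\text{ is a union of atoms of }C\}.$$

This is monotone and submodular, and $w_C=\pi_C(C)$. The bound on $\sum_Cw_C/c(C)$ follows from Lemmas 1 and 2 and (4).

The difference $f_C(S\cap C)-\sum_{C'}f_{C'}(S\cap C')$ is unchanged by complementing $S$, so it is at most $g_C(S_C)$. These differences sum to $f(S)$. Hence $f\le F$.

To bound $\langle F\rangle$, fix $C$ of level $c$. The sets that split an atom of $C$ have measure at most $n/(K^3c)\le1/c$. Those with $f(S)>c$ have measure at most $2/c$. Together they contribute at most $3w_C/c$ to $\langle g_C(S_C)\rangle$. For every other $S$,

$$g_C(S_C)\le2\ell f_C(S\cap C)+\pi_C(S_C).$$

The last term contributes at most $w_C/c$, since $C$ has diameter at most $1/c$. By (2), the first term vanishes unless $c\le n^2f(S)$. So each $S$ is charged at $O(\log n)$ levels, and by (4) these charges total $O(\log^2n)\langle f\rangle$. ■

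## 4 Alignment of symmetric submodular functions

Let $T$ be a spanning tree on $V$, and let $g$ be monotone and submodular on $E(T)$. We say that $(T,g)$ *dominates* $f$ if $\|x\|_f\le|\nabla_Tx|_g$ for all $x$. This implies $f(S)\le g(\delta_T(S))$ for all $S$.

**Theorem 4.** For every symmetric submodular $f$ there are $s=O(n^4)$ dominating pairs $(T_i,g_i)$ with

$$\frac1s\sum_i|\nabla_{T_i}x|_{g_i}\lesssim n^{1/3}\|x\|_f\qquad\forall x .$$

Consequently $f$ has an alignment with factor $\tilde O(n^{1/3})$, in which $N=|\cdot|_G$ for a monotone submodular function $G$ on polynomially many features.

*Proof.* Fix a regular $\mu$ and the structure of Section 3. The main task is to find one dominating pair with $\langle g(\delta_T(S))\rangle\lesssim K$.

Call a node $C$ *medium* if $w_C\ge c(C)/K^2$, and *big* if moreover $w_C\ge c(C)/K$. By Lemma 3 there are $\lesssim K^2$ medium nodes and $\lesssim K$ big nodes. Let $Z$ be the set of hubs of medium nodes. For a medium node $Q$ with $w_Q\ge\gamma$, put

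$$H_\gamma(Q)=\{r_Q\}\cup\{u\in Q:g_Q(\{u\})\ge\gamma\}.$$

Every $S$ that splits $H_\gamma(Q)$ has $F(S)\ge\gamma$.

The tree is built by Algorithm 1. It merges vertices along the partitions $\mathcal P_c$, except that vertices near the sets $H_\gamma(Q)$ merge a factor $K$ earlier. The priority $\theta$ is specified below.

> **ALGORITHM 1:** Construction of the tree.
>
> **Input:** The partitions $\mathcal P_c$, the sets $H_\gamma(Q)$, and a priority $\theta$ on $V$, with ties broken in a fixed order.
>
> - At stage $\gamma$, call the cells of $\mathcal P_{K^2\gamma}$ *blocks* and the cells of $\mathcal P_{K\gamma}$ *regions*.
> - *Mark* a block, and its vertices, if it meets some $H_\gamma(Q)$.
> - Form a partition $\Pi_\gamma$ from the blocks by merging, in each region, all the marked blocks.
> - Let $\varphi_\gamma(v)$ be the vertex of highest priority in the part of $\Pi_\gamma$ containing $v$.
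>
> **Output:** The graph $T$ whose edges are the pairs $e_\gamma(v)=\{\varphi_{2\gamma}(v),\varphi_\gamma(v)\}$ with distinct ends.

As $\gamma$ decreases, blocks and regions grow and marks persist. So $\Pi_\gamma$ coarsens from singletons to $\{V\}$. Every vertex but the highest acquires exactly one parent, of higher priority, and so $T$ is a spanning tree. Both ends of $e_\gamma(v)$ lie in one region, so its length is at most $1/(K\gamma)$.

**The priority.** For each $v$ marked at stage $\gamma$, fix a medium node $Q_\gamma(v)$ and a vertex $u_\gamma(v)\in H_\gamma(Q_\gamma(v))$ in the block of $v$. Call $v$ *local* at this stage if $Q_\gamma(v)$ has level at least $K\gamma$. In that case $Q_\gamma(v)$ lies inside the region of $v$.

Let $C$ be a node of level $c$, and let $c/K<\gamma\le Kc$, so that $C$ is a union of regions. For a block $J\subseteq C$, define the *group*

$$W(C,\gamma,J)=\{v\in C:\ v\text{ is local at stage }\gamma\text{ and }r_{Q_\gamma(v)}\in J\}.$$

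A nonempty group lies in the same part of $\Pi_\gamma$ as $J$. Blocks are unions of atoms of $C$, so there are at most $a_C(Z)$ nonempty groups for given $C$ and $\gamma$.

Call a group $W$ *loaded* if $g_C(W)\ge c/K$. This forces $C$ to be big, so by (3) there are $\lesssim K^2$ loaded groups in all. For each one, fix a vertex $x_J\in J$ and a vector $y\ge0$ on $W$ with $y(W)=c/K$ and $y\le g_C$ on all subsets. For every $v\in W$, create two auxiliary edges of weight $y_v$:

$$\{v,u_\gamma(v)\}\qquad\text{and}\qquad\{r_{Q_\gamma(v)},x_J\}.$$

Let $\Phi$ be $F$ plus the cut function of all auxiliary edges. Each such edge lies within a block, so a loaded group adds at most $(c/K)\cdot2/(K^2\gamma)\le2/K^2$ to $\langle\Phi\rangle$. Hence $\langle\Phi\rangle\lesssim1$.

Let $\lambda(u,v)$ be the minimum of $\Phi$ over sets separating $u$ from $v$, with $\lambda(u,u)=\infty$. Define

$$\theta(u)=\max\{\lambda(u,r_Q):Q\text{ is big}\},$$

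or $\theta=0$ if there is no big node.

**Claim 5.** Let $C$ have level $c$, let $c/K<\gamma\le Kc$, and let $v\in C$ be marked at stage $\gamma$. If $v$ is not local, or lies in a loaded group $W(C,\gamma,J)$, then $\theta(\varphi_\gamma(v))\ge c/K$.

It suffices to find a vertex with $\theta\ge c/K$ in the part of $v$. If $v$ is not local, then $Q=Q_\gamma(v)$ has $w_Q\ge\gamma>c(Q)/K$. So $Q$ is big, and $\theta(u_\gamma(v))\ge\gamma>c/K$.

If $v$ lies in a loaded group $W$, let $S$ separate $x_J$ from $r_C$. For each $v'\in W$, the set $S$ separates two consecutive terms of

$$r_C,\quad v',\quad u_\gamma(v'),\quad r_{Q_\gamma(v')},\quad x_J .$$

If it ever separates the third from the fourth, then $F(S)\ge\gamma>c/K$. Otherwise each $v'$ lies in $S_C$ or has an auxiliary edge cut, and $\Phi(S)\ge y(W)=c/K$. Since $C$ is big, $\theta(x_J)\ge c/K$. This proves the claim.

**The cost of moving vertices.** Let $M_{C,\gamma}(S)$ be the set of $v\in C$ for which $S$ separates $\varphi_\gamma(v)$ from $r_C$.

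**Claim 6.** If $C$ has level $c$ and $c/K^2\le\gamma\le Kc$, then

$$\langle g_C(M_{C,\gamma}(S))\rangle\lesssim\langle g_C(S_C)\rangle+\frac{a_C(V)}{K^2}+\frac{Kw_C}c+\frac{(a_C(Z)-1)_+}K .$$

In this range $C$ is a union of blocks, and each of them is a union of atoms. By subadditivity of $g_C$, we may treat unmarked and marked vertices separately.

*Unmarked vertices.* An unmarked $v\in C$ has $g_C(\{v\})<\gamma$, since otherwise $C$ would be medium and $v\in H_\gamma(C)$. Also $d(v,\varphi_\gamma(v))\le1/(K^2\gamma)$, and $\varphi_\gamma$ is constant on atoms. Pick one vertex from each unmarked atom. As $g_C$ depends only on the atoms met, the unmarked part of $M_{C,\gamma}(S)$ has value at most

$$g_C(S_C)+\gamma\cdot\#\{\text{picked }v:\ S\text{ separates }v\text{ from }\varphi_\gamma(v)\}.$$

This gives the first two terms of the claim.

*Marked vertices, $\gamma\le c/K$.* Now $C$ lies in one region. All its marked vertices have the same image under $\varphi_\gamma$, at distance at most $1/(K\gamma)\le K/c$ from $r_C$. They contribute at most $Kw_C/c$.

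*Marked vertices, $\gamma>c/K$.* Now $\varphi_\gamma$ maps $C$ into itself. Call $u\in C$ *safe* if $\theta(u)\ge c/K$. For each big $Q$, choose one $u_Q\in C$ with $\lambda(u_Q,r_Q)\ge c/K$, if there is one. When $\Phi(S)<c/K$, every safe vertex is on the same side of $S$ as some $u_Q$. So the sets that separate some safe vertex from $r_C$ have measure at most

$$\frac{K\langle\Phi\rangle}c+\sum_Qd(u_Q,r_C)\lesssim\frac Kc .$$

Thus the vertices with a safe image contribute $\lesssim Kw_C/c$.

By Claim 5, the other marked vertices lie in at most $a_C(Z)$ groups that are not loaded. Each such group has $g_C$-value at most $\min\{w_C,c/K\}$ and a single image, within distance $1/c$ of $r_C$. Together they contribute at most $w_C/c+(a_C(Z)-1)_+/K$. This proves the claim.

**The function $g$.** For $E\subseteq E(T)$, define

$$g(E)=2\sum_C\ \sum_{\gamma\ge c(C)/K^2}\Big(g_C(\{v\in C:e_\gamma(v)\in E\})+w_C\,\mathbf 1[e_\gamma(r_C)\in E]\Big).$$

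Finitely many terms are nonzero, and each is monotone and submodular in $E$. Integrating $f\le F$ over the level sets of $x$ gives

$$\|x\|_f\le2\sum_C\big|(x_v-x_{r_C})_{v\in C}\big|_{g_C}.$$

At stage $c(C)/K^2$ the node $C$ is a block, so all its vertices have the same image. Hence $x_v-x_{r_C}$ is a signed sum of the differences along $e_\gamma(v)$ and $e_\gamma(r_C)$ over $\gamma\ge c(C)/K^2$. The triangle inequality for $|\cdot|_{g_C}$ now shows that $(T,g)$ dominates $f$.

To bound $\langle g(\delta_T(S))\rangle$, consider the terms of a node $C$ of level $c$.

- The hub terms contribute at most $w_C\sum_{\gamma\ge c/K^2}1/(K\gamma)=2Kw_C/c$.
- The other terms with $\gamma\ge Kc$ contribute at most $w_C\sum_{\gamma\ge Kc}n/(K\gamma)\le2Kw_C/c$.
- There remain $O(\log n)$ stages. If $e_\gamma(v)\in\delta_T(S)$, then $v\in M_{C,\gamma}(S)\cup M_{C,2\gamma}(S)$, so Claim 6 applies.

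Summing over $C$, with Lemma 3 and (3), we get

$$\langle g(\delta_T(S))\rangle\lesssim1+\frac n{K^2}+K+\frac{K^2}K\lesssim K .$$

Denote this bound by $\beta$; it depends only on $n$. By regularity, each tree edge $uv$ has $g(\{uv\})\le g(\delta_T(S_{uv}))\le\beta n^2f(S_{uv})$. Therefore

$$g(\delta_T(S))\le\beta n^3f(S)\qquad\forall S.\tag{5}$$

**Removing the weighting.** Any $\mu$ with $\langle f\rangle=1$ becomes regular after adding mass $1/(n^2f(S_{uv}))$ to $S_{uv}$ for each pair. So it admits a dominating pair satisfying (5) and $\langle g(\delta_T(S))\rangle\le\beta$.

By the separating hyperplane theorem, some finitely supported distribution on dominating pairs satisfying (5) has $\mathbb E\,g(\delta_T(S))\le2\beta f(S)$ for all $S$. By (5), a Chernoff bound and a union bound, some $s=O(n^4)$ samples have average at most $4\beta f(S)$ for all $S$. This extends to all $x$, because

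$$|\nabla_Tx|_g\le\int g(\delta_T(\{v:x_v>t\}))\,dt .$$

For the alignment, take $Ax=(\nabla_{T_i}x)_i$, $\ A'z=\frac1s\sum_i\nabla_{T_i}^{-1}z_i$, and $N(z)=\frac1s\sum_i|z_i|_{g_i}$. ■

Graph cut functions have alignments with factor $O(\log n)$ [10], and the functions of [1, Claim 5] have alignments with factor $2$. Yet the sum of one function of each kind already shows that Theorem 4 is nearly optimal.

Let $V=\{0\}\cup\{a_t,b_t:t\in[k]^3\}$, so that $n=2k^3+1$. Let $f_k$ be the cut function of the hypergraph with the following edges:

- $\{0\}\cup\{a_t:t_1=i\}$, of weight $1$, for each $i\in[k]$;
- $\{0\}\cup\{b_t:t_2=j\}$, of weight $1$, for each $j\in[k]$;
- $\{a_t,b_t\}$, of weight $1/k$, for each $t$.

A *row* is a set of $k$ indices $t$ with $t_1,t_3$ fixed. A *column* has $t_2,t_3$ fixed.

**Theorem 7.** Every alignment of $f_k$ has factor $\alpha\ge k/16=\Omega(n^{1/3})$.

*Proof.* Write $f=f_k$ and normalize $x_0=0$. Then $\|x\|_f$ is the weighted sum, over the edges, of $\max x-\min x$ on the edge. Let $\phi_i$ be the rows of $A$ and $\psi_i$ the columns of $A'$, so that $\sum_i\psi_i\phi_i^{\mathsf T}=\mathrm{id}$. Call $y$ *feasible* if $y^{\mathsf T}x\le\|x\|_f$ for all $x$. Changing the signs of the coordinates of $Ax$ suitably gives

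$$\sum_i|\phi_i^{\mathsf T}x|\,|\psi_i^{\mathsf T}y|\le N(Ax)\le\alpha\|x\|_f\qquad\text{for feasible }y .$$

Suppose that vectors $x_t,y_t$, $t\in I$, are such that every signed sum of the $x_t$ has norm at most $L$, and every signed sum of the $y_t$ is feasible. Khintchine's inequality [13] states that $\mathbb E|\sum_t\sigma_t\xi_t|\ge\|\xi\|_2/\sqrt2$ for independent uniform signs $\sigma_t$. Together with Cauchy–Schwarz, it gives

$$\sum_{t\in I}\sum_i|\phi_i^{\mathsf T}x_t|\,|\psi_i^{\mathsf T}y_t|\le2\,\mathbb E_{\sigma,\tau}\sum_i\Big|\phi_i^{\mathsf T}\sum_t\sigma_tx_t\Big|\,\Big|\psi_i^{\mathsf T}\sum_t\tau_ty_t\Big|\le2\alpha L.\tag{6}$$

We apply (6) in three ways, writing $\chi_v$ for the unit vector at $v$.

| $I$ | $x_t$ | $y_t$ | $L$ |
|---|---|---|---|
| a row | $\chi_{a_t}$ | $\chi_{b_t}$ | $3$ |
| a column | $\chi_{b_t}$ | $\chi_{a_t}$ | $3$ |
| $[k]^3$ | $\chi_{a_t}+\chi_{b_t}$ | $(\chi_{a_t}-\chi_{b_t})/k$ | $4k$ |

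Along a row, the $a_t$ share one edge of weight $1$, which gives $L=3$. The $b_t$ lie in distinct edges of weight $1$, which gives feasibility. Columns are symmetric. In the last case the $x_t$ are constant on each edge $\{a_t,b_t\}$, and those edges give feasibility.

Let $(p,q)$ and $(r,s)$ be the entries of $\phi_i$ and $\psi_i$ at $(a_t,b_t)$, suppressing the indices $i,t$. Summing over the $k^2$ rows and the $k^2$ columns, the three cases yield

$$\sum_{i,t}|ps|\le6\alpha k^2,\qquad\sum_{i,t}|qr|\le6\alpha k^2,\qquad\sum_{i,t}|(p+q)(r-s)|\le8\alpha k^2 .$$

The identity $(pr+qs)^2=(pr-qs)^2+4(ps)(qr)$ implies

$$|pr+qs|\le|pr-qs|+|ps|+|qr|\le|(p+q)(r-s)|+2|ps|+2|qr| .$$

Finally, $\sum_{i,t}(pr+qs)$ is the trace of the identity, which is $2k^3$. Hence $2k^3\le32\alpha k^2$. ■

For trees, the lower bound holds even if we require accuracy only on sets and do not require $g$ to be submodular.

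**Theorem 8.** Let $(T,g)$ be a random spanning tree with a monotone function on its edge sets. Suppose that for all $S$ we have $f_k(S)\le g(\delta_T(S))$ always, and $\mathbb E\,g(\delta_T(S))\le\alpha f_k(S)$. Then $\alpha=\Omega(k)$.

*Proof.* Let $R_1$ consist of the $a_t$ in a random row, and $R_2$ of the $b_t$ in a random column. Let $R_3$ contain each pair $\{a_t,b_t\}$ independently with probability $1/2$. Then $f_k(R_1)=f_k(R_2)=2$ and $f_k(R_3)\le2k$. So it suffices to show, for each fixed $(T,g)$, that

$$\mathbb E\big[g(\delta_T(R_1))+g(\delta_T(R_2))+g(\delta_T(R_3))/k\big]=\Omega(k).$$

We use that $g(\delta_T(R))\ge f_k(S)$ whenever $\delta_T(S)\subseteq\delta_T(R)$. Root $T$ at $0$.

*Case 1: $b_t$ is a child of $a_t$ for at least $k^3/4$ indices.* The random row contains at least $k/4$ of them on average. Working down from the root, we can choose a subset of the corresponding edges $a_tb_t$ whose cut $S\not\ni0$ contains all these $b_t$. Then $\delta_T(S)\subseteq\delta_T(R_1)$, and $f_k(S)$ is at least their number.

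*Case 2: $a_t$ is a child of $b_t$ for at least $k^3/4$ indices.* Argue in the same way with $R_2$.

*Case 3: otherwise.* At least $k^3/2$ pairs $a_t,b_t$ are nonadjacent. The degrees sum to $4k^3$, so $a_t$ has degree at most $16$ in at least $k^3/4$ of these pairs. Let $S$ consist of the $a_t\in R_3$ with no tree neighbor in $R_3$. Then $\delta_T(S)\subseteq\delta_T(R_3)$, $\ \mathbb E|S|\ge2^{-19}k^3$, and $f_k(S)\ge|S|/k$. ■

## 5 Discussion and Open Problems

Theorems 4, 7 and 8 determine the exponent $1/3$ both for alignments and for random trees. They do not determine it for a single fixed basis, that is, for $m=n-1$. There the factor lies between $\Omega(n^{1/3})$, by Theorem 7, and $\sqrt n$, by John's theorem.

Theorem 4 proves existence only. Can the trees be found from polynomially many value queries, with each $g_i$ evaluated through further queries to $f$? We have also not tried to optimize the logarithmic factors.

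Finally, the edges defining $f_k$ have size at most $r=k^2+1$, so hypergraphs of rank $r$ can require a factor $\Omega(\sqrt r)$. We do not know the optimal dependence on the rank.
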